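# Is the Last Iterate of MWEM as Good as the Average?

Claude

*Autonomous unpublished manuscript*

## Abstract

MWEM is a standard algorithm for differentially private synthetic data. Its accuracy theorem concerns the average of its iterates, while the original experiments and later implementations release the last iterate. We determine the worst-case price of this substitution. Consider $n$ records, a domain of size $e^d$, and $m$ queries. Under $\varepsilon$-differential privacy, the average has error $O((d\ln m/\varepsilon n)^{1/3})$. We prove that the last iterate has error $\tilde O((d^2\ln m/\varepsilon n)^{7/32})$. For large query sets, we prove a lower bound that matches up to a power of $\ln d$, whatever the number of rounds. The last iterate is therefore accurate, but polynomially worse than the average in both $d$ and $n$. Under approximate privacy, the exponent of $n$ similarly drops from $1/2$ to $21/64$. Finally, dividing the step size by a logarithmic factor closes the gap up to that factor.

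## 1 Introduction

In private query release, a curator publishes a synthetic distribution that agrees with a sensitive dataset on many statistical queries. The MWEM algorithm of Hardt, Ligett and McSherry [5], building on [6], does this greedily. It privately selects a badly answered query, measures it with noise, and reweights the synthetic distribution. This loop underlies many later methods [10, 11, 13].

The accuracy theorem of [5] is proved for the *average* of the iterates. All experiments in that paper use the *last* iterate, with the informal justification that relative entropy keeps decreasing [5, §2.3.3]. Liu et al. [10, App. A.4.3] likewise analyze the average and observe that the last iterate performs better. But a decreasing relative entropy does not make the largest query error decrease. To our knowledge, the following questions have remained open:

- *Is the last iterate of MWEM accurate in the worst case?*
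- *Does it satisfy the guarantee of the average? If not, what is its rate?*
- *Can a small change to the algorithm restore the guarantee?*

We approach them through the work of Tsipory et al. [15] on greedy task orderings in continual linear regression. They observe that an iterate from which the greedy step is short nearly solves *every* task. This limits how fast later steps can grow, and yields a last-iterate bound. For their lower bound, they prescribe the iterates first and then build tasks that make this path greedy. We carry both ideas over to MWEM. The new difficulties are the entropic geometry, which turns out to produce two different growth laws, and the randomness of private selection.

**Summary of our contributions.**

1. We prove a worst-case guarantee for the last iterate of MWEM with its original step size (Section 4).
2. We construct instances that attain this guarantee, up to logarithmic factors, against the actual randomized algorithm (Section 5.1).
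3. We deduce the rate under the best choice of the number of rounds (Section 5.2).
4. We show that a damped step recovers the guarantee of the average (Section 5.3).

**Table 1.** Error with a tuned number of rounds. Logarithms of $d$, $n$ and $1/\delta$ are omitted. The middle row is tight in the regime of Corollary 5.2.

| Output | $\varepsilon$-DP | $(\varepsilon,\delta)$-DP |
|---|---|---|
| Average [5] | $(d\ln m/\varepsilon n)^{1/3}$ | $(d^{1/2}\ln m/\varepsilon n)^{1/2}$ |
| Last iterate (**ours**) | $(d^2\ln m/\varepsilon n)^{7/32}$ | $(d^{7/6}\ln m/\varepsilon n)^{21/64}$ |
| Damped last iterate (**ours**) | $(d\ln m/\varepsilon n)^{1/3}$ | $(d^{1/2}\ln m/\varepsilon n)^{1/2}$ |

## 2 Setting and Background: Private multiplicative weights

An *instance* consists of a domain $\mathcal X$ with $|\mathcal X|\le e^d$, where $d\ge1$, a set $\mathcal Q$ of at most $m$ queries $q:\mathcal X\to[-1,1]$, and a dataset with empirical distribution $p_\star$. For a distribution $p$, let
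$$\mathrm{err}(p)=\max_{q\in\mathcal Q}|\langle q,p_\star-p\rangle| .$$

> **Scheme 1: MWEM** with $T$ rounds, noise scale $b>0$ and step size $\eta\in(0,1]$.
>
> Let $p_0$ be uniform. For $t=0,\dots,T-1$:
> 1. Draw $q_t\in\mathcal Q$ with probability proportional to $\exp(|\langle q,p_\star-p_t\rangle|/2b)$.
> 2. Measure $y_t=\langle q_t,p_\star-p_t\rangle+\xi_t$, where $\xi_t\sim\mathrm{Lap}(b)$.
> 3. Set $p_{t+1}(x)\propto p_t(x)\exp(\eta y_tq_t(x))$.
>
> Output $p_T$.

The original algorithm has $\eta=1/2$ and $b=2T/(\varepsilon n)$, and is $\varepsilon$-differentially private. For $\varepsilon\le1$, advanced composition [4] gives $(\varepsilon,\delta)$-privacy with $b=\sqrt T/n_0$, where $n_0=\Theta(\varepsilon n/\sqrt{\ln(1/\delta)})$. Privacy does not depend on $\eta$.

The known guarantee [5, Theorem 2.2] is that the average iterate has error at most
$$2\sqrt{d/T}+5b\ln m \tag{1}$$
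with probability at least $1-2T/m$.

## 3 Greedy query selection: A potential and its intuition

Fix a failure probability $\beta$ and put $s=3b\ln(2mT/\beta)$. In the upper bounds, we replace $q_t$ by $-q_t$ when necessary so that $y_t\ge0$. This does not change the update.

In one round, the selected query falls short of the maximum by more than $2bx$ with probability at most $me^{-x}$. Also, $\Pr(|\xi_t|>bx)=e^{-x}$. Hence, with probability at least $1-\beta$, all rounds satisfy
$$\mathrm{err}(p_t)\le y_t+s,\qquad \langle q_t,p_\star-p_t\rangle\ge y_t-s. \tag{2}$$

Let $\theta=1-\eta/2$ and $r_t=\theta y_t-s$. Hoeffding's lemma and (2) give, for *every* distribution $u$,
$$\mathrm{KL}(u\|p_{t+1})-\mathrm{KL}(u\|p_t)\le-\eta y_t\langle q_t,u-p_t\rangle+\tfrac12\eta^2y_t^2\le\eta y_t\big(\mathrm{err}(u)-r_t\big). \tag{3}$$
Thus a step moves toward all distributions of error below $r_t$, not only toward $p_\star$. As in [15], an earlier iterate with a short greedy step can stand in for the true solution. We keep track of all such stand-ins at once.

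**Definition 3.1 (Distance to accuracy).** For $\gamma\ge0$, let $\Phi_t(\gamma)=\min\{\mathrm{KL}(u\|p_t):\mathrm{err}(u)\le\gamma\}$.

The function $\Phi_t$ is finite, convex and non-increasing. When $p_t$ is fairly accurate, it must fall steeply.

**Lemma 3.2 (Slope).** Let $\Phi_t$ be differentiable at $\gamma>0$. If $\Phi_t(\gamma)\ge B>0$ and $\mathrm{err}(p_t)-\gamma\le G$, then
$$-\Phi_t'(\gamma)\ge\max\Big\{\frac BG,\ \frac{2B}{G+2B}\Big\}.$$

The second term is about twice the first when $B\ll G$. It reflects the fact that relative entropy is nearly Euclidean at short range.

**Lemma 3.3 (Barrier).** Assume (2). Let $\gamma_-=\sqrt{d/(\eta T)}\le\gamma_+$ and $G(\gamma)=(1/\theta-1)\gamma+3s$. Let $B>0$ be continuous and piecewise $C^1$ on $[\gamma_-,\gamma_+]$, with
$$B(\gamma_-)\ge d+Ts^2,\qquad -B'\le\max\Big\{\frac BG,\ \frac{2B}{G+2B}\Big\}.$$
Then $\mathrm{err}(p_T)\le3\gamma_++2s+\sqrt{2B(\gamma_+)}$.

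Both lemmas are proved in App. A.

**Intuition.** Let $\eta=1/2$, so that $G\approx\gamma/3$. Suppose the error has dropped to a level $E$ while the potential is about $d$. For the error to climb back to $\gamma$, the potential must fall. It falls like $\gamma^{-3}$ as long as it exceeds $\gamma$, that is, until $\gamma\approx(dE^3)^{1/4}$. After that it falls like $\gamma^{-6}$. By Pinsker's inequality, the climb stops once the potential is about $\gamma^2$. This happens at $\gamma\approx(dE^3)^{\frac14\cdot\frac78}$.

## 4 A guarantee for the last iterate

**Theorem 4.1 (Last-iterate upper bound).** Let $\eta=1/2$ and $E=\sqrt{d/T}+s$. On every instance, with probability at least $1-\beta$,
$$\mathrm{err}(p_T)=O\big((TE^5)^{7/32}\big).$$

The proof is in App. A.3. When $s=O(\sqrt{d/T})$, the bound is $O((dE^3)^{7/32})$, while the bound (1) is $O(E)$. Balancing the two terms of $E$ gives the middle row of Table 1. Next, we show that the loss relative to (1) is real.

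## 5 Failure modes of the last iterate

### 5.1 The last iterate can fail where the average does not

**Theorem 5.1 (Last-iterate lower bound).** Let $d$ be sufficiently large, $\eta=1/2$, $T\le d^{10}$, $b\le d^{-132}$ and $m\ge d^{21}$. Put
$$E=\sqrt{d/T}+b\ln m,\qquad A=\min\{1,dE^3\}.$$
If $A\ge d^{-3}$, there is an instance, with any prescribed number of records, on which
$$\Pr\big[\mathrm{err}(p_T)\ge A^{7/32}/\ln^5d\big]\ge0.9 .$$

For example, take $m=d^{21}$, $T=\lfloor d^{5/3}\rfloor$ and a large dataset. The average has error $O(d^{-1/3})$, while the last iterate has error at least $\ln^{-5}d$.

The instance first keeps the algorithm idle. It then raises the error through a sequence of phases, which realize the law $\gamma^{-3}$. A short tail realizes the law $\gamma^{-6}$. Throughout, all upcoming queries are tied with each other, and a small "clock" breaks ties in the intended order. Full details are in Apps. B and C.

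### 5.2 Tuning the number of rounds does not help

**Corollary 5.2 (Tight rates).** Let $d$ be sufficiently large, $\eta=1/2$ and $\ln m\ge d^{133}$. Define
$$A_0=\frac{d^2\ln m}{\varepsilon n}\ \text{ if } b=\frac{2T}{\varepsilon n},\qquad A_0=\Big(\frac{d^{7/6}\ln m}{n_0}\Big)^{3/2}\ \text{ if } b=\frac{\sqrt T}{n_0},$$
and suppose $d^{-3}\le A_0\le1$. Then:

1. For some $T$, on every instance, $\mathrm{err}(p_T)=O(A_0^{7/32})$ with probability at least $0.9$.
2. For every $T$, on some instance, $\mathrm{err}(p_T)\ge A_0^{7/32}/\ln^5d$ with probability at least $0.9$.

The proof is in App. D. In this regime, reaching error $\alpha$ under pure privacy takes $\tilde\Theta(d^2\ln m/(\varepsilon\alpha^{32/7}))$ records with the last iterate. The average needs only $O(d\ln m/(\varepsilon\alpha^3))$.

### 5.3 Extension: Damped steps

**Theorem 5.3 (Damping).** Let $T\ge3$ and $\eta=1/\ln T$. On every instance, with probability at least $1-\beta$,
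$$\mathrm{err}(p_T)=O\big(\sqrt{d\ln T/T}+s\ln T\big).$$

The proof is in App. A.3. Under approximate privacy, the resulting rate is the minimax rate for query release [3], up to logarithmic factors.

## 6 Discussion and related work

**Greedy orderings.** Tsipory et al. [15] bound the growth of greedy steps for exact Euclidean projections, using a backward recurrence. Our potential replaces that recurrence and accommodates entropy, noise and partial steps. Their counterexample forbids repeated tasks. MWEM may repeat queries, so our construction must keep both past and future queries unattractive. Prescribed trajectories also underlie lower bounds for matching pursuit [9].

**Last iterates in optimization.** Comparing the last iterate with earlier ones goes back to Shamir and Zhang [14]. Zamani and Glineur [16] introduced moving comparators, and Liu and Zhou [12] extended them to mirror descent. For subgradient methods with standard prescribed steps, the last iterate loses a logarithmic factor [8]. MWEM instead takes steps proportional to the current error, as in Polyak's rule, whose Euclidean last iterate is studied in [17]. The tail of our construction is modeled on the Euclidean examples of [8, 17], in which many subgradients are tied. Exponents that depend on the step size, and the remedy of a $1/\ln T$ step, appear in [1] for SGD in the interpolation regime. The third-derivative bound in Lemma 3.2 is generalized self-concordance [2].

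**Private query release.** Recent work accelerates MWEM's selection step [7] and develops multiplicative-weights mechanisms for pure privacy that again average their iterates [18]. Our lower bounds concern the last iterate of MWEM, not the query release problem itself.

**Limitations and future work.** The lower bounds are asymptotic and use real-valued queries. We have not optimized the powers of $d$ in their hypotheses. Corollary 5.2 uses many near-copies of one query, so tuned rates for small query sets may be better. Practical implementations also reapply old measurements [5, 11, 13], which we do not analyze.

## A Appendix to Sections 3, 4 and 5.3: Upper bounds

### A.1 Proof of Lemma 3.2

Write $p=p_t$. The constraints defining $\Phi_t(\gamma)$ are $\langle q,p_\star-u\rangle\le\gamma$ for $q\in\pm\mathcal Q$. They hold strictly at a full-support distribution near $p_\star$. So there are optimal multipliers $\mu_q\ge0$, and their sum is $\mu=-\Phi_t'(\gamma)$.

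The minimizer is $u\propto pe^f$, where $f=\sum_q\mu_qq$. Complementary slackness gives $\langle f,p_\star-u\rangle=\mu\gamma$. Hence
$$\mathrm{KL}(u\|p)+\mathrm{KL}(p\|u)=\langle f,u-p\rangle\le\mu(\mathrm{err}(p)-\gamma)\le\mu G.$$

Let $K(x)=\ln\mathbb E_pe^{xf}$. Then
$$\mathrm{KL}(u\|p)=\int_0^1xK''(x)\,dx,\qquad \mathrm{KL}(p\|u)=\int_0^1xK''(1-x)\,dx.$$
The derivatives $K''$ and $K'''$ are central moments of $f$ under a tilted law. Since $|f|\le\mu$, we have $|K'''|\le2\mu K''$. Therefore $\mathrm{KL}(p\|u)\ge e^{-2\mu}\mathrm{KL}(u\|p)$, and
$$\mu G\ge(1+e^{-2\mu})B\ge\max\{1,\,2-2\mu\}\,B.$$
Rearranging gives both bounds. ∎

### A.2 Proof of Lemma 3.3

**A starting round.** Apply (3) with $u=p_\star$. We have $\mathrm{KL}(p_\star\|p_0)\le d$ and $-y_tr_t\le s^2/(4\theta)\le s^2$. Hence $\Phi_t(\gamma_-)\le d+Ts^2\le B(\gamma_-)$ for all $t$.

If every $r_t$ exceeded $\gamma_-$, then so would every $y_t$, and (3) would give $\mathrm{KL}(p_\star\|p_T)<d-\eta T\gamma_-^2=0$. So there is a last round $t_0<T$ with $r_{t_0}\le\gamma_-$.

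**Levels.** Set $\gamma_{t_0}=\gamma_-$, and
$$\gamma_t=\min\{\gamma_+,r_t,\dots,r_{T-1}\}\qquad(t_0<t\le T).$$
This sequence is non-decreasing and ends at $\gamma_T=\gamma_+$. Let $X_t=(\Phi_t(\gamma_t)-B(\gamma_t))_+$, so that $X_{t_0}=0$. Taking $u$ in (3) to be the minimizer for $\Phi_t(\gamma)$ gives
$$\Phi_{t+1}(\gamma)\le\Phi_t(\gamma)+\eta y_t(\gamma-r_t). \tag{4}$$

Each round $t\ge t_0$ falls into one of two cases.

*Case 1: $r_t>\gamma_t$.* Then $t>t_0$ and $\gamma_{t+1}=\gamma_t$. By (4), $X_{t+1}\le X_t$.

*Case 2: $r_t\le\gamma_t$.* For $\gamma\ge\gamma_t$, (2) gives
$$\mathrm{err}(p_t)-\gamma\le(r_t+s)/\theta+s-\gamma\le G(\gamma).$$
By Lemma 3.2, $\Phi_t'\le B'$ at almost every such $\gamma$ where $\Phi_t>B$. Both functions are absolutely continuous on $[\gamma_t,\gamma_+]$, so $(\Phi_t-B)_+$ is non-increasing there. Also, $y_t=(r_t+s)/\theta\le2(\gamma_++s)$. Applying (4) at $\gamma_{t+1}$ gives
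$$X_{t+1}\le X_t+2(\gamma_++s)(\gamma_{t+1}-r_t).$$

**Summing.** In Case 2 we have $r_t=\gamma_t$ unless $t=t_0$. So the differences $\gamma_{t+1}-r_t$ telescope to $\gamma_+-r_{t_0}\le\gamma_++s$. Thus
$$\Phi_T(\gamma_+)\le B(\gamma_+)+2(\gamma_++s)^2.$$
Pinsker's inequality gives $\mathrm{err}(p_T)\le\gamma_++\sqrt{2\Phi_T(\gamma_+)}$, and the lemma follows. ∎

### A.3 Proofs of Theorems 4.1 and 5.3

**Proof of Theorem 4.1.** Use the variable $z=\gamma+9s$, so that $G=z/3$. Let
$$z_0=\gamma_-+9s\le9E,\qquad z_1=(Tz_0^5)^{1/4}.$$
Since $Tz_0\ge1$, we have $z_1\ge z_0$. If $z_1>1$, the claim follows from $\mathrm{err}\le2$. Otherwise, let $\gamma_+$ correspond to $z_+=z_1^{7/8}\ge z_1$.

On $[z_0,z_1]$, take $B=z_1^4/z^3$. Then $B(z_0)=Tz_0^2\ge d+Ts^2$, $B(z_1)=z_1$, and $-B'=B/G$.

On $[z_1,z_+]$, let $B$ be the positive solution of
$$B\,(z+6B/7)^6=(13/7)^6z_1^7 .$$
This agrees with the first piece at $z_1$. Differentiating gives $-B'=6B/(z+6B)=2B/(G+2B)$. Moreover, $B(z_+)\le42z_1^7/z_+^6=42z_+^2$.

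Lemma 3.3 now yields $\mathrm{err}(p_T)\le13z_+=13(Tz_0^5)^{7/32}$. ∎

**Proof of Theorem 5.3.** We have $G\le\eta\gamma+3s$. So Lemma 3.3 applies to
$$B(\gamma)=(d+Ts^2)\Big(\frac{\eta\gamma_-+3s}{\eta\gamma+3s}\Big)^{1/\eta}.$$
Choose $\gamma_+$ so that $\eta\gamma_++3s=e(\eta\gamma_-+3s)$. Then $\gamma_+\le e\gamma_-+6s/\eta$ and $B(\gamma_+)=d/T+s^2$. ∎

## B Appendix to Section 5.1: From a prescribed path to an instance

**Proof outline.** We define a *script*, which is a noiseless path that is greedy up to ties. In this appendix we show that randomized MWEM can be made to follow any script. In App. C we construct a script with a large final error.

We work under the hypotheses of Theorem 5.1, and put
$$\Lambda=\ln d,\qquad\kappa=1/\Lambda,\qquad P=d^{11}.$$
We write "negl" for a quantity of absolute value $d^{-\omega(1)}$, uniformly in all other parameters. Inequalities are asserted for sufficiently large $d$.

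### B.1 Scripts

Let $\Omega$ be a finite set with the uniform measure, with $|\Omega|\le e^{d/2}$. It carries a vector $x$ of independent features. Each feature is a uniform sign or a $\{0,1\}$-valued bit.

For a vector $w$ of *logits*, let $\Pr_w$ be the law with density proportional to $e^{w\cdot x}$. The features remain independent under $\Pr_w$. Let $M(w)$ be their mean vector and $V(w)$ their diagonal covariance matrix. A sign with logit $z$ has mean $\tanh z$.

**Definition B.1 (Script).** A script specifies a subset $\Omega'\subseteq\Omega$ and, for each $0\le k\le T$, an offset $\rho_k$, a coefficient vector $\varphi_k$, a bonus $\psi_k$ and a number $y_k\in[2/P,1]$. Its errors and path are
$$e_k(w)=\rho_k-\varphi_k\cdot M(w),\qquad w_0=0,\qquad w_{t+1}=w_t+\tfrac12y_t\varphi_t .$$
They must satisfy the following conditions.

- **(S1) Greediness.** For $t\le T$, $e_t(w_t)=y_t+\mathrm{negl}$. For $t<T$ and all $k$,
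$$e_k(w_t)+\psi_k\le y_t+\psi_t+\mathrm{negl},\qquad -e_k(w_t)+\psi_k\le y_t+\psi_t-1/P.$$
- **(S2) Budget.** $0\le\rho_k\le\frac12$, $0\le\psi_k\le b\ln m$, and $\sum_{t<T}y_t\rho_t\le d/2$.
- **(S3) Range.** $\|\varphi_k\|_2^2\le\frac32$, $|\varphi_k\cdot x|\le1-\kappa$ on $\Omega'$, and $\Pr_{w_t}(\Omega\setminus\Omega')=\mathrm{negl}$.
- **(S4) Stability.** $V(w_{t+1})\preceq e^{\tau_t}V(w_t)+\mathrm{negl}\cdot I$, where $\tau_t\ge0$ and $\sum_t\tau_t\le1$.

**Lemma B.2 (Realization).** For every script, there is an instance on which $\mathrm{err}(p_T)\ge y_T/2$ with probability $1-\mathrm{negl}$.

### B.2 Proof of Lemma B.2

**Breaking ties with a clock.** Add two sign features. Let $R=P^{-3}$, and prescribe their logits as
$$c_t=R\big[(-1)^t(\cos(t/P),\sin(t/P))-(1,0)\big].$$
Give query $k$ the coefficients $\chi_k=2(c_{k+1}-c_k)/y_k$ on these signs, and add $\chi_k\cdot\tanh c_k$ to $\rho_k$, with $\tanh$ applied coordinatewise. The clock then follows $c_t$ along the path, and it changes $e_k(w_t)$ by
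$$\chi_k\cdot(\tanh c_k-\tanh c_t).$$

This change vanishes for $t=k$. It is always $O(P^{-5})$, since $\|\chi_k\|\le2P^{-2}$. A direct computation gives
$$(c_{k+1}-c_k)\cdot(c_k-c_t)=-2R^2\cos\tfrac1{2P}\Big[\cos\tfrac1{2P}-(-1)^{t-k}\cos\tfrac{t-k-1/2}{P}\Big].$$
For $t\ne k$, the bracket is at least $\cos\frac1{2P}-\cos\frac3{2P}=(1-o(1))P^{-2}$. Replacing $c_k-c_t$ by $\tanh c_k-\tanh c_t$ changes the product by $O(R^4)$. Hence the change in $e_k(w_t)$ is at most $-P^{-8}$.

From now on, the notation includes the clock. By (S1),
$$|e_k(w_t)|+\psi_k\le y_t+\psi_t-P^{-8}+\mathrm{negl}\qquad(t<T,\ k\ne t). \tag{5}$$
Also $\|\varphi_k\|_2^2\le2$, and (S4) holds with $\sum_t\tau_t\le2$, because the clock variances lie in $[1-4R^2,1]$.

**The instance.** Let
$$\mathcal X=\{x_\star\}\cup\big(\Omega'\times\{\pm1\}^2\times\{1,\dots,J\}\big),$$
with $J$ maximal subject to $|\mathcal X|\le e^d$. Every record in the dataset equals $x_\star$. Query $k$ takes the value $\rho_k$ at $x_\star$ and $\varphi_k\cdot x$ elsewhere. These values lie in $[-1,1]$.

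Include $\lceil e^{\psi_k/2b}\rceil$ copies of query $k$, made distinct by negligible changes to $\rho_k$. There are at most $2(T+1)\sqrt m\le m$ queries in total. The copies raise the selection score of query $k$ by $\psi_k+O(b)$.

**Tracking the path.** We condition on $|\xi_t|\le b\Lambda^2$ for all $t$, which fails with negligible probability. Away from $x_\star$, the actual iterate $p_t$ is proportional to $e^{w_t'\cdot x}$ for some $w_t'$. Let $\Delta_t=w_t'-w_t$. We show by induction that, except with negligible probability, round $t$ selects a copy of query $t$ and $\|\Delta_t\|\le P^{-9}$.

Assume that the selections before round $t$ were correct, and that the bound on $\Delta_j$ holds for $j\le t$. We first check that the actual error of query $k$ is $e_k(w_t')+\mathrm{negl}$.

- The set $\Omega\setminus\Omega'$ remains negligible under $\Pr_{w_t'}$, since $\|\Delta_t\|_1\le1$.
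- By induction, the earlier measurements equal $y_j+O(P^{-9})$. By (S2), the unnormalized weight of $x_\star$ is at most $e^{d/4+1}$.
- Some feature vector has $w_t'\cdot x\ge0$, so the mean of $e^{w_t'\cdot x}$ over $\Omega\times\{\pm1\}^2$ is at least $1/(4|\Omega|)$. Hence the remaining points have total weight at least a constant times $e^{d/2}$, and $p_t(x_\star)$ is negligible.

This proves the claim about the errors. Since $M$ is 1-Lipschitz, the actual errors are within $O(P^{-9})$ of $e_k(w_t)$. By (5) and $b\le P^{-12}$, a wrong query is selected with probability at most $(T+1)\exp(-P^{-8}/4b)$, which is negligible.

It remains to bound $\Delta_{t+1}$. Let $W_t=V(w_t)+P^{-2}I$ and $\|\Delta\|_W=(\Delta^\top W\Delta)^{1/2}$. Each coordinate of $M$ has first derivative equal to the corresponding variance, and second derivative of absolute value at most 1. Therefore
$$\Delta_{t+1}=\big(I-\tfrac12\varphi_t\varphi_t^\top W_t\big)\Delta_t+\tfrac12\nu_t\varphi_t,\qquad|\nu_t|\le b\Lambda^2+\mathrm{negl}+3P^{-2}\|\Delta_t\|.$$
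Since $\|\varphi_t\|_{W_t}^2\le4$, the matrix in parentheses is non-expansive in $\|\cdot\|_{W_t}$. Using $\|\Delta_t\|\le P\|\Delta_t\|_{W_t}$ and (S4), we get
$$\|\Delta_{t+1}\|_{W_{t+1}}\le e^{\tau_t+\mathrm{negl}}\Big[(1+3/P)\|\Delta_t\|_{W_t}+2\Lambda^2P^{-12}\Big].$$
As $T\le P$ and $\Delta_0=0$, iterating gives $\|\Delta_{t+1}\|=O(T\Lambda^2P^{-11})\le P^{-9}$. This closes the induction.

At time $T$, query $T$ has error at least $y_T-O(P^{-9})\ge y_T/2$. ∎

## C Appendix to Section 5.1: The adversarial script

By Lemma B.2, Theorem 5.1 follows from a script with $y_T\ge2A^{7/32}\Lambda^{-5}$. If $T\le d$, take $\varphi_k=0$, $\psi_k=0$ and $\rho_k=y_k=1/2$ for all $k$. From now on, let $T>d$. We call $\lambda_t=y_t/2$ the *length* of step $t$.

### C.1 Construction details

Put
$$g_0=\tfrac12\max\{(A/d)^{1/3},(A/T)^{1/5}\},\qquad g_i=(1+\kappa)^ig_0 .$$
The first term in the maximum is at most $E$. The second is a weighted geometric mean of the first and $\sqrt{d/T}$. Hence $g_0\le E/2$. Since $A\ge d^{-3}$ and $T>d$, we also have
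$$d^{-4/3}/2\le g_0\le(A/d)^{1/5}\le A^{1/4}d^{-1/20}.$$

Let $L$ be the largest index with $g_L\le A^{1/4}\Lambda^{-5}$. Then $1\le L\le2\Lambda^2$ and $g_L\ge A^{1/4}\Lambda^{-5}/2$. Let $a=1-4\kappa$, and for $1\le i\le L$ define
$$v_i=ag_i/4,\qquad H_i=a\tanh v_i,\qquad D_i=g_i-g_{i-1},\qquad \pi_i=1/\lfloor\kappa^2/g_i\rfloor .$$
These satisfy
$$H_i\le g_i/4,\qquad D_i\le\kappa g_i,\qquad H_i-D_i\ge(\tfrac14-3\kappa)g_i,\qquad \Lambda^2g_i\le\pi_i\le2\Lambda^2g_i. \tag{6}$$

**Features.** For each $i\le L$, there is a sign $Z_i$ and a bit with probability $\pi_i$. Let $B_i$ be this bit divided by $\pi_i$, and let $h_i$ be the current mean of $B_i$. Initially $h_i=1$. We call $B_i$ a *battery*. Phase $i$ drives its logit far down, and later queries spend this reserve to remain unattractive until their turn.

There are also signs $\zeta_j$ for $N_0\le j\le N$, where $N_0=\lceil\Lambda^4\rceil$ and $N=\lfloor1/g_L\rfloor$. Since $N=O(d^{3/4}\Lambda^5)$, we have $\ln|\Omega|=O(N+\Lambda^3)\le d/2$.

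The script consists of a stall, then phases $1,\dots,L$, then a tail. Only stall queries have a bonus.

**Stall.** These queries have $\varphi=0$, $\rho=y=\min\{g_0,\frac12\sqrt{d/T}\}$ and $\psi=g_0-\rho$. There are as many as are needed to bring the total number of queries to $T+1$.

**Phase $i$.** The queries alternate between $\sigma=+1$ and $\sigma=-1$ in
$$\rho=g_i-H_i,\qquad \varphi\cdot x=\sigma aZ_i-(H_i-D_i)B_i+\sum_{l<i}D_lB_l .$$
Let $u$ be $-\sigma$ times the current logit of $Z_i$, and set
$$y=g_i-H_i+a\tanh u+(H_i-D_i)h_i. \tag{7}$$
The phase ends once its total step length reaches
$$S_i=\Lambda^6\Gamma^{L-i},\qquad\text{where }\Gamma=1+4\kappa+80\kappa^2.$$

**Tail.** For $j=N,N-1,\dots,N_0$ in this order, use
$$\rho=g_L,\qquad\varphi\cdot x=a\zeta_j-a\sum_{j<i\le N}\frac{\zeta_i}{2i}+\sum_{l\le L}D_lB_l .$$
Its value of $y$ is
$$Y_j=g_L+a\sum_{j<i\le N}\frac{\tanh z_i}{2i},$$
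where $z_i$ is the current logit of $\zeta_i$. The query with $j=N_0$ is query $T$.

The values of $y$ in a phase depend only on that phase's own sign and battery. Those in the tail depend only on the tail signs. We can therefore analyze the parts separately.

### C.2 Dynamics within a phase

Drop the index $i$, and use primes for values after one step. The phase starts with $u=0$ and $h=1$. We claim that throughout the phase,
$$-hv\le u-v\le\tfrac32hv. \tag{8}$$

Assume (8) at the current step. Then $0\le u\le\frac52v$, so $0<y\le2g$. By (6), the battery's logit decreases by at most $g\kappa^2$. Hence $0.9h\le h'\le h$.

Since $\sigma$ flips, $u'=-u+ay/2$. Substituting (7) and using the mean value theorem,
$$u'-v=-\omega(u-v)+\tfrac a2(H-D)h,\qquad\omega\in[0.5,0.55].$$
Here $\omega=1-\frac{a^2}2\operatorname{sech}^2\tilde u$ for some $\tilde u\in[0,\frac52v]$, and $0\le\frac a2(H-D)\le v/2$. Thus $-0.825\,hv\le u'-v\le1.05\,hv$. This gives (8) at the next step.

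By (8) and the concavity of $\tanh$ on $[0,\infty)$, we have $a\tanh u\ge(1-h)H$. So in phase $i$,
$$g_{i-1}\le g_i-D_ih_i\le y\le2g_i. \tag{9}$$
In particular, the phase ends, with total length in $[S_i,S_i+1]$.

### C.3 Dynamics in the tail

Write $\lambda_j=Y_j/2$. Step $j$ sets $z_j=a\lambda_j$ and lowers each $z_i$ with $i>j$ by $a\lambda_j/(2i)$. Since $\tanh$ is increasing and 1-Lipschitz, and $\sum_{i>j}i^{-2}\le1/j$,
$$\frac{a\tanh(a\lambda_j)}{2j}-\frac{a^2\lambda_j}{4j}\le Y_{j-1}-Y_j\le\frac{Y_j}{4j}.$$
Starting from $Y_N=g_L$, induction gives $0<Y_j\le g_L(N/j)^{1/4}\le g_L^{3/4}$, and
$$1+\frac{1-9\kappa}{8j}\le\frac{Y_{j-1}}{Y_j}\le1+\frac1{4j}. \tag{10}$$

The upper bound in (10) gives $\lambda_j\le\lambda_i(i/j)^{1/4}$ for $j<i$. Hence $\sum_{j<i}\lambda_j\le\frac43i\lambda_i$. It follows that the tail has total length at most 1, and that
$$0\le z_i\le\lambda_i\quad\text{at all times.} \tag{11}$$

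Since $N^\kappa\le e$, the lower bound in (10) gives absolute constants $c,c'>0$ with
$$y_T=Y_{N_0}\ge c\,g_L(N/N_0)^{1/8}\ge c'A^{7/32}\Lambda^{-39/8}\ge2A^{7/32}\Lambda^{-5}.$$
This is the required final error. It remains to verify that we have a script.

### C.4 Used batteries stay negligible

Phase $i$ lowers the logit of bit $i$ by at least $(H_i-D_i)S_i/\pi_i$. All later steps together have length at most $S_i/(\Gamma-1)+L+1$, and they raise this logit at rate $D_i/\pi_i$.

We have $\kappa/(\Gamma-1)\le\frac14-4.5\kappa$. By (6), from the end of phase $i$ onward the logit is at most
$$-\frac{g_i}{\pi_i}\big[1.5\kappa S_i-\kappa(L+1)\big]\le-\frac{g_i\kappa S_i}{\pi_i}\le-\frac{\Lambda^3}2 .$$
Since $h_i$ is at most twice the exponential of this logit, $h_i$ is negligible from then on. By (8), the logit of $Z_i$ stays frozen at an absolute value of $v_i+\mathrm{negl}$.

### C.5 Verifying the conditions

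**Number of rounds and (S2).** Since $\kappa^2L\le2$, we have $\Gamma^L=O((g_L/g_0)^4)$. By (9), each phase step has length at least $g_0/2$. So the phases take
$$O(L\Lambda^6\Gamma^L/g_0)=O(\Lambda^{-12}A/g_0^5)=O(\Lambda^{-12}T)$$
rounds. The tail takes at most $N=o(T)$ rounds. Thus the number of stall rounds is nonnegative.

Since $g_iS_i\le\Lambda^6g_0\Gamma^L$, the phases contribute $O(\Lambda^{-12}A/g_0^3)=o(d)$ to $\sum y_t\rho_t$. The tail contributes at most 2 and the stall at most $d/4$. The bonus is at most $b\ln m$, because $g_0\le E/2$. All offsets lie in $[0,\frac12]$, and all values of $y$ lie in $[2/P,1]$.

**(S1).** The scheduled query's error differs from $y_t$ only through used batteries, hence negligibly. Stall queries have $e+\psi=g_0$ and $-e+\psi=g_0-2\rho$, while $y_t+\psi_t\ge g_0$ in every round. So they satisfy (S1). The errors of the other queries are as follows, up to negligible terms.

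*During the stall.* All means have their initial values. The terms $D_l$ telescope, and every non-stall query has error $g_0$.

*During phase $i$.*

- A query of a later phase $k$ has error $g_k-D_k-\sum_{i<l<k}D_l-D_ih_i=g_i-D_ih_i$. Tail queries have the same error. By (9), it lies in $[0,y]$.
- The query of phase $i$ with the opposite $\sigma$ has error $y-2a\tanh u$. It lies in $[0,y]$ by (7) and $0\le u\le\frac52v_i$.
- A query of an earlier phase $l$ has error $g_l-H_l\pm H_l$. It lies in $[0,g_{i-1}]$.

*At tail step $j$.*

- Phase queries have errors in $[0,g_L]$, and $g_L\le Y_j$.
- Later tail queries have error $Y_j$, since their additional signs have mean zero.
- An earlier tail query $i>j$ has error $g_L+a\sum_{l>i}\tanh(z_l)/(2l)-a\tanh z_i$. By (10) and (11), it lies in $[-Y_j/2,Y_j]$.

Since $g_0/2\ge2/P$, these bounds give both inequalities of (S1).

**(S3).** Let $\Omega'$ be the event that $|\sum_{i>j}\zeta_i/(2i)|\le\kappa$ for all $N_0\le j\le N$. Under every $\Pr_{w_t}$, each such sum has mean in $[0,g_L^{3/4}/a]\subseteq[0,\kappa/2]$. Its squared coefficients add up to at most $1/(4N_0)$. Hoeffding's inequality bounds the probability of $\Omega\setminus\Omega'$ by $2Ne^{-\kappa^2N_0/2}$, which is negligible.

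By (6), $\sum_lD_l/\pi_l\le L\kappa^3\le2\kappa$ and $(H_i-D_i)/\pi_i\le\kappa^2$. Hence $|\varphi\cdot x|\le a+3\kappa=1-\kappa$ on $\Omega'$. The same estimates give $\|\varphi\|_2^2\le\frac32$.

**(S4).** The variance of bit $i$ is constant before phase $i$, decreases during it, and is negligible afterward. For a sign whose logit moves from $z$ to $z'$, the logarithm of the variance changes by at most $|z'^2-z^2|$.

In phase $i$, (8) gives $|u'^2-u^2|\le15v_i^2h_i\le g_i^2h_i$. By (6) and (9), each step lowers the battery's logit by at least $g_i/(40\Lambda^2)$. So the values of $h_i$ over the phase sum to $O(\Lambda^2/g_i)$. All phases together contribute $O(L\Lambda^2g_L)=o(1)$ to $\sum_t\tau_t$.

At tail step $j$, every $|z_i'^2-z_i^2|$ is at most $2g_L^{3/4}\lambda_j$, by (11). The tail therefore contributes $o(1)$ as well.

All conditions hold, which completes the proof of Theorem 5.1. ∎

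## D Appendix to Section 5.2: Proof of Corollary 5.2

**Part 1.** Take $T=\lceil d^{5/3}A_0^{-2/3}\rceil\le m$ and $\beta=0.1$. Under either calibration of $b$, both $\sqrt{d/T}$ and $s$ are $O((A_0/d)^{1/3})$. Theorem 4.1 gives error $O(A_0^{7/32})$.

**Part 2.** Let $T_0=d^{5/3}A_0^{-2/3}$ and $E_0=(A_0/d)^{1/3}=\sqrt{d/T_0}$. The two calibrations give, respectively,
$$b\ln m=2E_0\,T/T_0\qquad\text{and}\qquad b\ln m=E_0\sqrt{T/T_0}.$$
Considering $T\le T_0$ and $T\ge T_0$ separately shows that $\sqrt{d/T}+b\ln m\ge E_0$ for every $T$. Since $A_0\ge d^{-3}$, the same identities give
$$T\le d^7\max\{1,b\ln m\}^2 .$$
There are three cases.

*Case $b\ln m\le2$.* Then $T\le d^{10}$ and $b\le d^{-132}$. Theorem 5.1 applies with $A\ge A_0$.

*Case $b\ln m>2$ and $b\le100$.* Then $T\le m^{1/4}$. Let $\mathcal X=\{\pm1\}$, with every record equal to $1$. Use the query $q(x)=x$ together with $m-1$ distinct constant queries. Constant queries leave the iterate unchanged. The probability that $q$ is ever selected is at most $Te^{1/2b}/(m-1)\le\sqrt m/(m-1)\le0.1$. If it is never selected, the final error is 1.

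*Case $b>100$.* Let $\mathcal X=\{-1,0,1\}$, with every record equal to $0$ and the single query $q(x)=x$. Then $p_T(x)\propto e^{zx}$, where $z$ is $\xi_{T-1}/2$ plus a term independent of $\xi_{T-1}$. The Laplace density is at most $1/(2b)$, so $\Pr(|z|\le1)\le2/b\le0.1$. When $|z|>1$, the error exceeds $2\sinh1/(1+2\cosh1)>1/2$. ∎
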